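\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{The Optimal Deterministic Ratio for\\ Online Freeze-tag Without U-turns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{online freeze-tag}, frozen robots appear over time in a metric space, and a swarm which begins as a single robot must wake them all as early as possible. Brunner and Wellman have shown that the optimal deterministic competitive ratio is $1+\sqrt2$ in continuous spaces, where a robot can turn around at any moment. We show that their guarantee does not extend to general metric spaces, where a trip between two points must be completed once it has begun. There the optimal deterministic ratio is exactly $3$, and even randomized algorithms cannot beat $17/7>1+\sqrt2$. We also determine the transition between the two settings. On graphs in which each uninterruptible edge is at most $\beta\le 1$ times as long as the distance from the origin to its farther end, the optimal deterministic ratio is $1+\frac12\bigl(\beta+\sqrt{\beta^2+8}\bigr)$.
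\end{abstract}

\section{Introduction}

The freeze-tag problem concerns a swarm of robots in a metric space, all but one of which start out frozen. Active robots travel at unit speed. A frozen robot becomes active when it is visited, and from then on it can visit others. The task is to plan the routes so that the last robot wakes as early as possible.

The problem was introduced by Arkin, Bender, Fekete, Mitchell, and Skutella~\cite{arkin}, who proved that it is NP-hard even on weighted stars. A solution is a binary tree of small depth, so the problem makes sense in every metric space, and it also models the spread of a message among hosts. Much of the later work is about approximation, hardness, and geometric instances; see~\cite{return} for a recent account.

In the online, or \emph{time-dependent}, version of Hammar, Nilsson, and Persson~\cite{hammar}, each frozen robot is unknown until its release time. They proved a lower bound of $7/3$ on the competitive ratio in continuous spaces. (They also treated discrete spaces, but with total movement as the objective.) Brunner and Wellman~\cite{bw} then settled the continuous case: a deterministic algorithm achieves ratio $1+\sqrt2$ whenever any two points are joined by a continuous shortest path, and no smaller ratio is possible on all such spaces. They suggest that little is lost by this assumption.

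In this paper, we determine how much is lost. Continuous paths make no difference to the offline optimum, but they allow an online algorithm to abandon a trip halfway. A general metric space has no halfway point, and a robot which leaves $x$ for $y$ is unavailable for time $d(x,y)$. This is the situation of a vehicle which can only turn at junctions, or of a transmission which cannot be cancelled. We show that the optimal deterministic ratio then rises to exactly $3$, and that randomization cannot bring it back to $1+\sqrt2$. We also find the exact deterministic ratio when the uninterruptible trips have bounded relative length. It interpolates between $1+\sqrt2$ and $3$.

Uninterruptible trips were studied for the single-server online traveling salesman problem by Aprea, Feuerstein, Sadovoy, and Strejilevich de Loma~\cite{aprea}. We know of no earlier result for the completion time of online freeze-tag under this restriction, beyond the lower bound inherited from~\cite{bw}. Our algorithm is that of~\cite{bw} with a longer wait; the same return-and-wait idea appears in~\cite{lipmann,bs}. Our main contribution is the lower bound. Its difficulty is particular to freeze-tag: every request which lures a robot away also gives the algorithm a new robot.

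\section{Setup and Results}\label{setup}

We use one model for both kinds of movement.

\begin{definition}
A \emph{network} is a connected weighted graph with a distinguished vertex $p_0$, the \emph{origin}. Each edge is regarded as a segment, and is either a \emph{road} or a \emph{tunnel}. On a road, a robot may stop or turn anywhere. A robot which enters a tunnel must continue at unit speed to the other end. The graph may be infinite, as long as any two points are joined by a shortest path.
\end{definition}

We write $d$ for the shortest-path distance, and call $d(p_0,x)$ the \emph{height} of $x$. A network has \emph{mesh} at most $\beta$ if the length of each tunnel is at most $\beta$ times the larger of the heights of its ends. A metric space $(X,d)$ \emph{without U-turns} is the network in which every pair $x,y\in X$ is joined by a tunnel of length $d(x,y)$.

An instance $\sigma$ consists of one active robot at $p_0$ at time $0$, and finitely many requests $(p_i,t_i)$. Each request is a frozen robot which can be woken at its \emph{home} $p_i$ at any time from $t_i$ on. Homes may coincide, but they may not lie in the interior of a tunnel. The home of the first robot is $p_0$. As in~\cite{bw}, we can start with $N$ active robots by releasing $N-1$ requests at $p_0$ at time $0$.

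An online algorithm $A$ knows the network, but its routes during $[0,t]$ depend only on the requests released before time $t$. Let $A(\sigma)$ be the time at which it wakes the last robot, and let $\OPT(\sigma)$ be the least such time over all offline schedules. We always choose an optimal schedule in which nobody moves after time $\OPT(\sigma)$. The algorithm is \emph{$R$-competitive} if $A(\sigma)\le R\cdot\OPT(\sigma)$ for all $\sigma$. For a randomized algorithm we use the expectation of $A(\sigma)$ on each fixed instance, so the adversary is oblivious.

\begin{theorem}\label{main}
On every network, and in particular on every metric space without U-turns, there is a deterministic $3$-competitive algorithm for online freeze-tag. For every $\eps>0$, there is a finite metric space without U-turns on which no deterministic algorithm is $(3-\eps)$-competitive.
\end{theorem}

Our second result describes how the ratio returns to $1+\sqrt2$ as the tunnels get shorter. Let
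\[
\theta_\beta=\frac{\beta+\sqrt{\beta^2+8}}{2}
\]
be the positive root of $\theta^2=\beta\theta+2$, so that $\theta_0=\sqrt2$ and $\theta_1=2$.

\begin{theorem}\label{mesh}
The following hold for deterministic algorithms.
\begin{enumerate}
\item[(a)] Let $0<\beta\le1$. Every network of mesh at most $\beta$ has a $(1+\theta_\beta)$-competitive algorithm. For every $\eps>0$, some finite network of mesh at most $\beta$ has no $(1+\theta_\beta-\eps)$-competitive algorithm.
\item[(b)] If no tunnel is longer than $\ell$, some algorithm always finishes by time $(1+\sqrt2)\OPT+\ell$. For every $c<1$, there is a finite network made of tunnels, the longest of length $\ell$, on which no algorithm always finishes by time $(1+\sqrt2)\OPT+c\ell$.
\end{enumerate}
\end{theorem}

For randomized algorithms our bounds do not match, but they place the answer strictly between $1+\sqrt2$ and $3$.

\begin{theorem}\label{random}
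Every network has a randomized algorithm with competitive ratio at most $1+2/\ln3<2.821$. For every $\eps>0$, there is a finite metric space without U-turns on which no randomized algorithm is $(17/7-\eps)$-competitive.
\end{theorem}

Section~\ref{alg} proves all of the upper bounds. Section~\ref{example} gives a small construction which proves the bound of $17/7$ and introduces our three waves of requests. Section~\ref{tight} refines it to obtain the lower bounds in Theorems~\ref{main} and~\ref{mesh}.

\section{$3$-Competitive Algorithm}\label{alg}

The algorithm is specified by a \emph{start rule}, which is a nondecreasing function $s$ with $s(L)\ge L$. Whenever requests are released, it computes the optimum $L$ of the instance seen so far, and replaces its plan with the following one.
\begin{enumerate}
\item Each active robot finishes the tunnel it is in, if any, and takes a shortest path home.
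\item The robots wait until time $s(L)$.
\item They carry out an optimal schedule for the known instance, delayed by $s(L)$. A robot which is already active waits at home until this schedule calls for it.
\item At time $s(L)+L$, they take shortest paths home.
\end{enumerate}
A release at exactly the planned starting time is processed before anyone leaves.

Call the rule \emph{safe} if all robots are home each time step 3 is due to begin. A safe rule finishes by time $s(\OPT)+\OPT$. Nobody moves before the first execution of step 3, so we can prove safety by induction, using the next lemma.

\begin{lemma}\label{home}
Suppose that step 3 begins at time $s(L)$ with all robots home, that its schedule uses no tunnel longer than $\lambda\ge0$, and that the next release is at time $t>s(L)$. Put $x=\min\{L,\ t-s(L)+\lambda\}$. Then all robots are home again by time $s(L)+2x$, and step 3 is not due again before time $s(t)$.
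\end{lemma}
\begin{proof}
Each robot stops following the schedule by time $s(L)+x$, at a point outside the interior of every tunnel. It has traveled at most $x$, so it needs at most $x$ more time to get home. Any robot woken along the way is at home already. Every later value of the optimum is at least $t$, which gives the last claim.
\end{proof}

\begin{theorem}\label{upper}
Let $1\le\theta\le2$ and $b\ge0$. Suppose that for each $L\ge0$, the optimal schedules of length $L$ use no tunnel longer than some $\lambda=\lambda(L)\ge0$ satisfying
\begin{equation}\label{safe}
\theta(\lambda-b)\le(\theta^2-2)L.
\end{equation}
Then the rule $s(L)=\theta L+b$ is safe, so it finishes by time $(1+\theta)\OPT+b$.
\end{theorem}
\begin{proof}
In Lemma~\ref{home} we have $t\ge s(L)+x-\lambda$ and $x\le L$. Therefore
\begin{align*}
s(t)-\bigl(s(L)+2x\bigr)&\ge(\theta-1)s(L)-(2-\theta)x-\theta\lambda+b\\
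&\ge(\theta^2-2)L-\theta(\lambda-b)\ge0.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{main}, \ref{mesh}, and~\ref{random}]
On any network, \eqref{safe} holds with $\lambda=L$, $\theta=2$, and $b=0$. A schedule of length $L$ only visits points of height at most $L$, so for mesh at most $\beta$ we can take $\lambda=\beta L$, $\theta=\theta_\beta$, and $b=0$. For Theorem~\ref{mesh}(b), take $\lambda=b=\ell$ and $\theta=\sqrt2$.

For Theorem~\ref{random} we use a randomly shifted geometric sequence, a standard device in online search~\cite{krt}. Choose $U$ uniformly in $[0,1)$. Let $s(0)=0$, and for $L>0$ let $s(L)$ be the least number $3^{i+U}\ge L$ with $i\in\mathbb Z$. If $t>s(L)$, then $s(t)\ge3s(L)\ge s(L)+2L$, so the rule is safe by Lemma~\ref{home}. Finally, $\mathbb E[s(L)]=L\int_0^13^y\,dy=2L/\ln3$.
\end{proof}

\begin{remark}
Inequality~\eqref{safe} comes from the moment at which a robot enters the last tunnel of its route. Our algorithm may send many robots into their last tunnels together. One could hope to do better by sending a few at a time, and letting the robots they wake stand in for the next group. Section~\ref{tight} shows that this cannot improve the worst-case ratio.
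\end{remark}

\section{Example Lower Bound Construction}\label{example}

We take three ideas from the constructions in~\cite{hammar,bw}. The adversary picks an unoccupied copy of a gadget. It releases requests which can be served either quickly by many robots or slowly by a few. Then it releases distant requests when too many robots are away.

We add a preliminary wave with two purposes. It makes every online robot late for the second wave. It also lets the offline schedule nearly double its number of robots on the way to the third wave, which offsets the robots that it gives to the algorithm.

All of our requests will be at vertices, so the following lemma lets us describe the constructions as networks.

\begin{lemma}\label{transfer}
Let $G$ be a finite network with vertex set $V$. A lower bound on $G$ which uses only requests at vertices also holds on the metric space $(V,d)$ without U-turns.
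\end{lemma}
\begin{proof}
The optimum is the same in both. An algorithm on $(V,d)$ can be simulated on $G$ by making each trip along a shortest path. If this wakes a robot early, that robot stays put until its original waking time.
\end{proof}

The \emph{fan} $F(n,h,\delta,\ell)$ has $n$ vertices called \emph{targets}, which are pairwise joined by roads of length $\delta\le h$. Each target is joined to $p_0$ by its own path of length $h$. Starting from $p_0$, this path consists of a road of length $h-\ell$ (omitted if $\ell=h$) and then a tunnel of length $\ell$. Thus the targets have height $h$, and are at distance $\delta$ from one another. A \emph{whisker} is a dead-end path of roads attached to a vertex, its \emph{base}.

Different fans meet only at $p_0$. We regard whiskers based at targets as inside the fan, and $p_0$ as outside it. A fan is \emph{empty} if no robot is inside it, and a whisker is empty if no robot is on it, except possibly at its base. At the moment of a release, these terms refer only to the earlier robots.

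We will use two observations repeatedly.
\begin{enumerate}
\item[(O1)] Suppose some requests are pairwise at least $\delta$ apart, and all are woken during $[e,e+\delta)$. Then they are woken by distinct robots, none of which is one of these requests.
\item[(O2)] Suppose a robot coming from outside $F(n,h,\delta,\ell)$ first reaches a target at time $e$. Then it entered a tunnel at time $e-\ell$. It therefore still arrives at time $e$ if we add or remove requests released after time $e-\ell$.
\end{enumerate}

Each of our instances starts with $N$ active robots at $p_0$. At time $1$, the \emph{first wave} places one request on each target of a copy of $F(N,1,1,\ell)$. Call this instance $\sigma_1$, and call its $2N$ robots \emph{old}. Clearly $\OPT(\sigma_1)=1$.

\begin{lemma}\label{first}
Suppose the fan of the first wave is empty at time $1$, and $A(\sigma_1)<3$. Let $2\le T<3$ and $T>A(\sigma_1)-\ell$. On any instance obtained from $\sigma_1$ by adding requests released at time $T$ or later, every old robot is inside this fan throughout $[T,3)$.
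\end{lemma}
\begin{proof}
No request of the first wave is woken before time $2$, so none of these robots can reach $p_0$ before time $3$. By (O1), on $\sigma_1$ each of the $N$ starting robots wakes one request. Its first visit to a target after time $1$ is at some time $e$ with $2\le e\le A(\sigma_1)$. Since $e-\ell<T$, it makes the same visit on the larger instance, by (O2). It is then inside the fan throughout $(e-\ell,e+1)$, which contains $[T,3)$.
\end{proof}

Now fix a large integer $K$. Our example has $K$ copies of $F(14,1,1,1)$, in which every target carries $K$ whiskers of length $3$. It also has $K$ copies of $F(9,2,2,2)$, and $K$ whiskers of length $4$ based at $p_0$. We define three nested instances, making every choice uniformly at random.
\begin{itemize}
\item For $\sigma_1$, take $N=14$ and choose a copy of $F(14,1,1,1)$. Call its targets $x_1,\dots,x_{14}$.
\item For $\sigma_2$, add a request at time $2$ on each target of one copy of $F(9,2,2,2)$.
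\item For $\sigma_3$, add requests at time $4$ at the tips of $20$ distinct whiskers: two based at each of $x_1,\dots,x_9$, one based at $x_{10}$, and one based at $p_0$.
\end{itemize}

\begin{lemma}\label{smallopt}
We have $\OPT(\sigma_2)=2$ and $\OPT(\sigma_3)=4$.
\end{lemma}
\begin{proof}
The release times give the lower bounds. For $\sigma_2$, send nine robots to the second wave and five to the first. At time $1$ the five become ten, and these finish the first wave at time $2$.

For $\sigma_3$, send three robots to the second wave. Three of its requests are woken at time $2$, and the other six at time $4$. Send one robot along the chosen whisker at $p_0$, and the other ten to $x_1,\dots,x_{10}$. Nineteen of the resulting twenty robots go on along the chosen whiskers, arriving at time $4$. The last one wakes $x_{11}$ at time $2$. Then $x_{12}$ and $x_{13}$ are woken at time $3$, and $x_{14}$ at time $4$.
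\end{proof}

\begin{lemma}\label{seventeen}
Let $A$ be deterministic, and suppose that each chosen fan and whisker is empty when its own requests are released. Then the ratios $c_i=A(\sigma_i)/\OPT(\sigma_i)$ satisfy $2c_1+3c_2+2c_3\ge17$.
\end{lemma}
\begin{proof}
Emptiness gives $c_1,c_2,c_3\ge2$, where for $c_3$ we use the whisker at $p_0$. This proves the claim if $c_2\ge3$, so assume that $A(\sigma_2)<6$.

Put $E=5$ if $c_1<3$, and $E=4$ otherwise. On both $\sigma_2$ and $\sigma_3$, no active robot is at a target of the second wave during $[2,E)$. For $E=5$ this follows from Lemma~\ref{first} with $T=2$, and for $E=4$ it follows from emptiness.

By (O1), on $\sigma_2$ nine distinct old robots reach these targets during $[E,6)$. They enter their tunnels before time $4$, so by (O2) they also do so on $\sigma_3$. Neither they nor the robots of the second wave can wake a request of the third wave before time $E+6$. This leaves $19$ old robots. The $20$ requests of the third wave are pairwise at least $6$ apart, and none is woken before time $7$. By (O1), $A(\sigma_3)\ge\min\{13,E+6\}=E+6$.

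\textbf{Case 1:} $c_1<3$. Then $c_2\ge5/2$ and $c_3\ge11/4$, so the sum is at least $4+\frac{15}2+\frac{11}2=17$.

\textbf{Case 2:} $c_1\ge3$. Then $c_3\ge5/2$, so the sum is at least $6+6+5=17$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{random}]
Fix the random bits of the algorithm. When a wave is released, there are at most $37$ earlier robots, and their positions do not depend on the choices made for that wave. Each chosen fan or whisker is uniform among $K$ candidates, so the hypothesis of Lemma~\ref{seventeen} fails with probability $O(1/K)$.

Present $\sigma_1,\sigma_2,\sigma_3$ with probabilities $\frac27,\frac37,\frac27$. The expected ratio is at least $17/7-O(1/K)$. This remains true after averaging over the random bits, so some fixed instance has at least this expected ratio. Take $K$ large and apply Lemma~\ref{transfer}.
\end{proof}

\section{Tight Lower Bound}\label{tight}

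To reach $3$, we make the second wave much larger, and let the adversary choose the time of the third. The result is a converse to Theorem~\ref{upper}: if~\eqref{safe} fails at two suitable scales, then there is a network on which every deterministic algorithm fails.

\begin{theorem}\label{lower}
Let $\theta>1$ and $b\ge0$ satisfy $\theta+b<2$, and put $L=1+2/\theta$. Suppose that $0<\ell_1\le1$ and $0<\ell_2\le L$ satisfy
\begin{equation}\label{unsafe}
\theta(\ell_1-b)>\theta^2-2\qquad\text{and}\qquad\theta(\ell_2-b)>(\theta^2-2)L.
\end{equation}
Then there is a finite network on which every deterministic algorithm $A$ has an instance $\sigma$, with all requests at vertices, such that $A(\sigma)>(1+\theta)\OPT(\sigma)+b$. Each tunnel of this network either has length $\ell_1$ and its farther end at height $1$, or has length $\ell_2$ and its farther end at height $L$.
\end{theorem}

We first choose the parameters. Note that $2<L<3$ and $\theta L=\theta+2$. Let
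\[
D=(1+\theta)L+b,\qquad \gamma=L^2+\ell_2-D.
\]
Here $D$ will be the deadline for the second wave. Since $\theta\gamma=\theta(\ell_2-b)-(\theta^2-2)L$, we have $\gamma>0$. Choose times
\[
L+1=\tau_0<\tau_1<\dots<\tau_J=L^2
\]
with consecutive differences less than $\gamma$, and set $u_j=\theta\tau_j+b-L$. If the third wave comes at time $\tau_j$, then $u_j$ will be the last moment at which a robot can leave the second wave and still help with the third. These times satisfy
\begin{equation}\label{times}
u_0<L+3,\qquad u_J=D,\qquad u_{j+1}-\ell_2<\tau_j\quad(0\le j<J).
\end{equation}
Indeed, $u_0=(\theta-1)L+\theta+b<L+2$, and $u_J=(\theta+2)L+b-L=D$. Also $u_j-\tau_j$ increases with $j$, and ends at $D-L^2=\ell_2-\gamma$. Hence $u_{j+1}-\ell_2\le\tau_{j+1}-\gamma<\tau_j$.

Having fixed $J$, choose a positive integer $k$ so large that
\begin{equation}\label{k}
3^{J+1}\le2^{k(2-\theta-b)},
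\end{equation}
and let $m=2^k$ and $N=2m$.

The network has $N+1$ \emph{inner fans} $F(N,1,1,\ell_1)$ and one \emph{outer fan} $F(m,L,1/k,\ell_2)$. Every target of an inner fan carries $5m+2$ whiskers of length $L^2-1$, each with vertices at heights $\tau_0,\dots,\tau_J$. See Figure~\ref{fig}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1.3,v/.style={circle,fill,inner sep=1.7pt}]
\node[v,label=below:{$p_0$}] (o) at (0,0) {};
\foreach \i/\x/\y in {1/-1.5/0.9,2/-1.9/0,3/-1.5/-0.9}{
  \node[v] (a\i) at (\x,\y) {};
  \draw (o) -- (0.5*\x,0.5*\y);
  \draw[line width=2.2pt] (0.5*\x,0.5*\y) -- (a\i);
  \draw (\x,\y) -- (\x-3,\y+0.2);
  \draw (\x,\y) -- (\x-3,\y-0.2);}
\draw (a1) -- (a2) -- (a3) -- (a1);
\foreach \i/\x/\y in {1/3.8/0.4,2/4.1/0,3/3.8/-0.4}{
  \node[v] (b\i) at (\x,\y) {};
  \draw (o) -- (0.5*\x,0.5*\y);
  \draw[line width=2.2pt] (0.5*\x,0.5*\y) -- (b\i);}
\draw (b1) -- (b2) -- (b3) -- (b1);
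\node at (-1.5,1.45) {first wave};
\node at (3.7,1.45) {second wave};
\node at (-4.2,1.45) {third wave};
\end{tikzpicture}
\caption{An inner fan with its whiskers, and the outer fan. Tunnels are drawn thick.}\label{fig}
\end{figure}

Suppose for a contradiction that $A(\sigma)\le(1+\theta)\OPT(\sigma)+b$ whenever all requests are at vertices. We use the following instances.
\begin{itemize}
\item The instance $\sigma_1$ starts $N$ robots at $p_0$, and releases the first wave on an inner fan which is empty at time $1$. Call its targets $x_1,\dots,x_N$.
\item The instance $\sigma_2$ adds one request at time $L$ on each target of the outer fan.
\item For $0\le j<J$, the instance $\sigma_{3,j}$ adds $2N-3$ requests to $\sigma_2$. They are released at time $\tau_j$ and at height $\tau_j$, on distinct whiskers which are empty at that time. Two of the whiskers are based at each of $x_1,\dots,x_{N-2}$, and one at $x_{N-1}$.
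\end{itemize}
There are enough empty whiskers, because $\sigma_2$ has only $2N+m=5m$ robots.

\begin{lemma}\label{opt}
We have $\OPT(\sigma_2)=L$ and $\OPT(\sigma_{3,j})=\tau_j$.
\end{lemma}
\begin{proof}
Again the release times give the lower bounds. For $\sigma_2$, send $m$ robots directly to the second wave. The other $m$ wake half of the first wave at time $1$, and the rest of it at time $2<L$.

For $\sigma_{3,j}$, send one robot to the second wave, which it reaches at time $L$. From then on the active robots there double every $1/k$ time units, so the wave is finished by time $L+1\le\tau_j$. Send the other starting robots to $x_1,\dots,x_{N-1}$, so that each of these targets has two active robots at time $1$. One of those at $x_{N-1}$ wakes $x_N$ at time $2$. The remaining $2N-3$ follow the chosen whiskers, and arrive at time $\tau_j$.
\end{proof}

The algorithm cannot imitate the one-robot schedule for the second wave, because it gets there too late. For an old robot $r$, let $e_r$ be the first time, from $L$ on, at which $r$ is at a target of the outer fan when $A$ runs on $\sigma_2$. We call $e_r$ its \emph{arrival time}, and put $e_r=\infty$ if there is no such time.

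\begin{lemma}\label{arrivals}
Every old robot has $e_r\ge L+3$. Moreover, the runs on $\sigma_2$ and $\sigma_{3,j}$ have exactly the same arrivals up to time $u_{j+1}$, and each of these comes through a tunnel entered before time $\tau_j$.
\end{lemma}
\begin{proof}
We have $A(\sigma_1)\le1+\theta+b<3$, and the first inequality in~\eqref{unsafe} says that $L>1+\theta+b-\ell_1$. By Lemma~\ref{first}, in either run all old robots are inside an inner fan throughout $[L,3)$. This proves the first claim. In either run, an arrival by time $u_{j+1}$ uses a tunnel entered by time $u_{j+1}-\ell_2$. This is before $\tau_j$ by~\eqref{times}, so (O2) gives the second claim.
\end{proof}

An early arrival is worth more than a late one, since it leaves more time for doubling. Accordingly, we give each old robot the \emph{weight}
\[
w_r=2^{-k(e_r-L-3)}\le1,
\]
and let $S_j$ be the total weight of the old robots with $e_r\le u_j$. By~\eqref{times} and Lemma~\ref{arrivals}, $S_0=0$.

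\begin{lemma}\label{growth}
On $\sigma_2$, for $0\le j\le J$, at most
\[
W_j=2\cdot2^{k(u_j-L-3)}S_j
\]
robots of the second wave are woken by time $u_j$. For $j<J$, the same holds on $\sigma_{3,j}$.
\end{lemma}
\begin{proof}
A robot of the third wave cannot reach a target of the outer fan before time $2\tau_j+L>u_j$. So each waking in question traces back, through robots of the second wave, to an old robot $r$ which arrives by time $u_j$. By Lemma~\ref{arrivals}, its arrival time is $e_r$ in either run.

The wakings which trace back to $r$ form a binary tree. Its root is the first waking by $r$ in the second wave. The children of a waking are the next wakings in this wave performed by the two robots involved. The root occurs no earlier than $e_r$, and each child occurs at least $1/k$ after its parent. Hence the tree has at most $2\cdot2^{k(u_j-e_r)}$ nodes by time $u_j$. Summing over $r$ gives $W_j$.
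\end{proof}

The threat of the third wave now limits how quickly old robots can be sent to the second. All but three of those sent in a given period must already have replacements.

\begin{lemma}\label{replace}
For $0\le j<J$, the number $n_j$ of old robots with $u_j<e_r\le u_{j+1}$ is at most $W_j+3$.
\end{lemma}
\begin{proof}
Run $A$ on $\sigma_{3,j}$, and write $\tau=\tau_j$. By Lemma~\ref{opt}, it must finish by time
\[
(1+\theta)\tau+b=u_j+L+\tau.
\]
The chosen whiskers are empty at time $\tau$, so no request of the third wave is woken before time $2\tau-1$. These requests are pairwise at least $2\tau-2$ apart. As $\tau>3$ and $\theta+b<2$, we have
\[
(2\tau-1)+(2\tau-2)>3\tau>(1+\theta)\tau+b.
\]
By (O1), the third wave is therefore woken by $2N-3$ distinct robots, each of which is old or belongs to the second wave.

The distance from a target of the outer fan to a request of the third wave is $L+\tau$. So a robot of the second wave can only be used if it is woken by time $u_j$, and there are at most $W_j$ such robots by Lemma~\ref{growth}. None of the $n_j$ old robots in the statement can be used. By Lemma~\ref{arrivals}, each of them enters a tunnel before the third wave is released, and comes out at a target of the outer fan after time $u_j$. It follows that $2N-3\le(2N-n_j)+W_j$.
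\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Each of the $n_j$ robots in Lemma~\ref{replace} has weight at most $1$, and also at most $2^{-k(u_j-L-3)}$. Therefore
\[
S_{j+1}\le S_j+W_j\,2^{-k(u_j-L-3)}+3=3S_j+3.
\]
Since $S_0=0$, we get $S_J<3^{J+1}/2$, a bound which does not depend on $k$. Now $u_J=D$ and $D-L-3=\theta+b-1$. By Lemma~\ref{growth} and~\eqref{k}, the number of robots of the second wave which $A$ wakes by time $D$ on $\sigma_2$ is at most
\[
W_J<3^{J+1}\,2^{k(\theta+b-1)}\le2^k=m.
\]
Hence $A(\sigma_2)>D=(1+\theta)\OPT(\sigma_2)+b$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{mesh}]
The upper bounds were proved in Section~\ref{alg}.

For Theorem~\ref{mesh}(a), take any $\theta$ with $1<\theta<\theta_\beta$, and put $b=0$, $\ell_1=\beta$, and $\ell_2=\beta L$. Both inequalities in~\eqref{unsafe} reduce to $\theta^2<\beta\theta+2$, which holds. Theorem~\ref{lower} gives a finite network of mesh at most $\beta$ with no $(1+\theta)$-competitive algorithm, and $\theta$ can be as close to $\theta_\beta$ as we like. Taking $\beta=1$ and applying Lemma~\ref{transfer} proves Theorem~\ref{main}.

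For Theorem~\ref{mesh}(b), we may assume that $c\ge0$. Put $\theta=\sqrt2$, $\ell_1=\ell_2=\ell=1/2$, and $b=c/2$. Then $\theta+b<2$, and~\eqref{unsafe} reduces to $c<1$. In the network from Theorem~\ref{lower}, subdivide each road into pieces of length at most $1/2$, and make every piece a tunnel. This only restricts the algorithm, and it leaves the optimum unchanged.
\end{proof}

\begin{remark}
The metric spaces used for Theorem~\ref{main} are finite subsets of trees. When $\ell=h$, the targets of $F(n,h,\delta,\ell)$ have the same distances as $n$ leaves attached to a branch point at height $h-\delta/2$. The branch point itself is not part of the space.
\end{remark}

The proof of Theorem~\ref{lower} chooses the time of the third wave by watching the algorithm, and Theorem~\ref{random} shows that an oblivious adversary is strictly weaker. Where between $17/7$ and $1+2/\ln3$ does the optimal randomized ratio without U-turns lie?

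\end{document}
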